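\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\boldsymbol{\delta}}
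\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ESN}{\mathrm{ESN}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Reservoir computing for nonlinear infinite-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximation and generalization bounds are established for recurrent Barron functionals with a nonlinear infinite-dimensional state equation. The bounds of Gonon, Grigoryeva, and Ortega for this class require a linear state equation, and they contain the norm of an inverse controllability matrix that can grow exponentially with the reservoir size. Both restrictions are removed. For a contractive state equation on $\ell^2$ whose activation is $C^2$ near the origin, a Gaussian linear reservoir of dimension $N$, followed by at most $2N$ neurons, achieves the error $O(\sqrt{d/N})$ uniformly over bounded $d$-dimensional input sequences. Explicit rates are also obtained on $\ell^q$, $1<q<\infty$, and none of the exponents of $N$ depends on the contraction factor. In the nonlinear case the readout has several target-dependent layers. It is shown that one hidden layer with polynomially bounded weights gives no algebraic rate. For learning from one trajectory of length $n$, with linear or $\tanh$ state equations on $\ell^2$ and ReLU readouts, the minimax mean square error is shown to be $n^{-1/2}\exp(-\Theta(\sqrt{\log(n)/d}))$, up to factors polynomial in $d$.
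\end{abstract}

\tableofcontents

\section{Introduction}

In {\bfi reservoir computing} \cite{JH,MNM}, a time series drives a randomly generated state-space system, such as an {\bfi echo state network} (ESN), and only a static readout of the state is fitted. Approximation and risk bounds for this method were obtained in \cite{GGOapprox,GGOrisk}. Lipschitz continuity and fading memory alone define classes of very large metric entropy \cite{PHB}, so algebraic rates require more structure.

Gonon, Grigoryeva, and Ortega \cite{GGO} proposed such a structure by extending the functions of Barron \cite{Barron} to a dynamic setting. Their {\bfi recurrent Barron functionals} have the form
\begin{align}
\bx_t&=\sigma_1(A\bx_{t-1}+C\bz_t+\bB)\in\ell^q,\qquad t\in\Z_-,\label{state}\\
H(\bz)&=\int w\,\sigma_2(\ba\cdot\bx_{-1}(\bz)+\bc\cdot\bz_0+b)\,\mu(dw,d\ba,d\bc,db),\label{barron}
\end{align}
with inputs $\bz_t\in\R^d$. They approximate $H$ by a linear ESN of dimension $N$ followed by an {\bfi extreme learning machine} (ELM), that is, by a linear combination of $N$ random features. Their main approximation result \cite[Theorem 3.7]{GGO} states that, if $\sigma_1$ is the identity and $\|A\|<\lambda<1$, then for each input $\bz$
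\begin{equation}\label{old}
\E[|H(\bz)-\widehat H(\bz)|^2]^{1/2}\lesssim(1+\|\Lambda K^{-1}\|)\Big(\lambda^{N/d}+\|A^{\ESN}\|^{N/d}+\sqrt{\kappa/N}\Big).
\end{equation}
Here $K$ is the controllability matrix of the ESN, $\Lambda$ is a diagonal matrix of powers of $\lambda$, and $\kappa$ bounds the density of an image of $\mu$ with respect to the law of the features. From this they derive a mean square error of order $\sqrt{\log(n)/n}$ for learning from $n$ dependent observations \cite[Theorem 4.2]{GGO}.

This leaves two gaps. First, no rate is given when $\sigma_1$ is nonlinear. The truncation bound in \cite[Proposition 3.1]{GGO} involves the tails of the state, which can decay arbitrarily slowly. Second, the factor $\|\Lambda K^{-1}\|$ is not estimated. Controllability matrices are often very ill-conditioned \cite{BGO}, and this factor can be exponential in $N$ (Remark \ref{comparison}).

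The closest results that we know for nonlinear networks of unbounded width concern feedforward architectures. Vardi, Shamir, and Srebro \cite{VSS} discovered that operator norm bounds control the sample complexity of one hidden layer when the activation has a convergent power series, and of deeper networks when it is a power. They also showed that a kink at the origin destroys this property. See \cite{MS} for related bounds. Wang, Wang, and Ziyin \cite{WWZ} compress layers to a width of order $(\log(1/\eps))^d$, which is exponential in $d$. The system \eqref{state} has infinite width, infinite depth, and infinitely many input variables.

We proceed in three steps. First, we show that few coordinates of \eqref{state} make essential use of the nonlinearity. If $\sigma_1'(u)=s+O(|u|^\alpha)$ near zero, as in condition (S) below, then all but $N$ evaluations of $\sigma_1$, counted over all coordinates and all times, can be replaced by the linear map $u\mapsto su$ at a cost of order $N^{-\alpha/q}$. The exponent does not deteriorate as $\|A\|$ approaches one.

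Second, we carry out the remaining $N$ evaluations in the readout of a linear ESN. Our main result, Theorem \ref{main}, gives
\[
\E\Big[\sup_{\bz}|H(\bz)-\widehat H(\bz)|^2\Big]^{1/2}\lesssim\Delta+\sqrt{d\kappa/N}+\mathrm{poly}(d)\,N^{-\alpha/q},
\]
where $\Delta$ measures how well recent inputs can be recovered from the reservoir state. Gaussian reservoirs have $\Delta=O(1/N)$ with high probability. If $\sigma_1$ is the identity, the last term disappears and the architecture is that of \cite{GGO}. In that case we obtain \eqref{old} uniformly in $\bz$, and without $K$ in the Monte Carlo term.

Third, we bound the metric entropy of the class and deduce a learning rate that needs no density hypothesis, together with a matching lower bound. The same argument improves the rate of the estimator studied in \cite{GGO}.

\section{Recurrent Barron functionals with nonlinear state equations}

This section fixes the concept class and proves the estimates on its state equation that are used in the rest of the paper.

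\subsection{Notation}

Let $p,q\in(1,\infty)$ be conjugate exponents. The symbol $\|\cdot\|$ stands for Euclidean and operator norms. Scalar functions and products act on sequences componentwise, and $1_S$ is the indicator sequence of $S\subset\N$. Let $D_d$ be the closed unit ball of $\R^d$, let $\mathcal I_d=(D_d)^{\Z_-}$, and write $\|H\|_\infty=\sup_{\mathcal I_d}|H|$.

Both activations are $1$-Lipschitz, with $\sigma_1(0)=0$ and $|\sigma_2(0)|\le1$. Other bounded input sets and other Lipschitz constants reduce to this case by rescaling $A,C,\ba,\bc,w$. We assume throughout:
\begin{description}
\item[(S)] There are $s\in[-1,1]$, $\beta\ge0$, and $\alpha\ge1$, with $\alpha>1$ if $q>2$, such that $\phi(u)=\sigma_1(u)-su$ satisfies $|\phi'(u)|\le\beta|u|^\alpha$ almost everywhere.
\end{description}
Since $|\phi'|\le2$, this is only a condition near zero. The inequality holds with $\alpha=1$ if $\sigma_1$ is $C^2$ near zero. It holds with $\alpha=2$ if $\sigma_1$ is odd and $C^3$ near zero, as $\tanh$ is. For the identity it holds with every $\alpha$.

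Fix $\rho\in(0,1)$ and $R>0$. The letter $c$ denotes positive constants that may change from line to line and that depend only on $q,\rho,R,\alpha,\beta$, unless stated otherwise. We write $c_d$ for a constant of the form $c\,d^{c}$. For bounded input sequences put
\[
\mathsf d(\bz,\bz')=\sum_{k\ge0}\rho^k\|\bz_{-k}-\bz'_{-k}\|.
\]
Covering numbers are denoted by $\mathcal N$. Discretizing the last $c\log(e/\delta)$ inputs shows that
\begin{equation}\label{inputs}
\log\mathcal N(\mathcal I_d,\mathsf d,\delta)\le c\,d\log^2(e/\delta),\qquad0<\delta\le1.
\end{equation}
We use the standard symmetrization and contraction inequalities, and Dudley's bound \cite{LT}: a separable process with sub-Gaussian increments for a pseudometric satisfies $\|\sup_t|X_t-X_{t_0}|\|_{L^2}\le c\int_0^\infty\sqrt{\log\mathcal N(\eps)}\,d\eps$.

\subsection{Definition and properties}

\begin{definition}
A triple of linear maps $A\colon\ell^q\to\ell^q$, $C\colon\R^d\to\ell^q$ and a vector $\bB\in\ell^q$ is {\bfi admissible} if $\|A\|\le\rho$ and $\|C\|+\|\bB\|_q\le(1-\rho)R$. For $\theta=(w,\ba,\bc,b)\in\mathcal X=\R\times\ell^p\times\R^d\times\R$ and a Borel probability measure $\mu$ on $\mathcal X$, set
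\[
|\theta|=1+\|\ba\|_p+\|\bc\|+|b|,\qquad I_\mu=\int|w||\theta|\,d\mu,\qquad J_\mu=\Big(\int w^2|\theta|^2\,d\mu\Big)^{1/2}.
\]
The class $\mathcal C$ consists of the functionals \eqref{state}--\eqref{barron} with an admissible triple and $I_\mu<\infty$.
\end{definition}

Every triple with $\|A\|<1$ is admissible for some $\rho$ and $R$. By contraction, \eqref{state} has a unique bounded solution. Its preactivations $\bv_t=A\bx_{t-1}+C\bz_t+\bB$ are the limits of the Picard iterates
\[
\bv^{(0)}_t=0,\qquad\bv_t^{(n+1)}=A\sigma_1(\bv_{t-1}^{(n)})+C\bz_t+\bB,
\]
which satisfy
\begin{equation}\label{picard}
\|\bv_t^{(n)}\|_q\le R,\qquad\|\bv_t^{(n)}-\bv_t^{(m)}\|_q\le R\rho^m\quad(n\ge m).
\end{equation}
Let $V$ and $V_n$ be the sets of values of $\bv_t(\bz)$ and $\bv^{(n)}_t(\bz)$ for $t\in\Z_-$ and $\bz\in\mathcal I_d$.

The {\bfi envelope} of a set $U\subset\ell^r$ is the sequence $\env(U)_i=\sup_{\bu\in U}|u_i|$. We write $[U]_r=\|\env(U)\|_r$. This quantity is subadditive under sums of sets. It can be infinite for bounded sets, and bounded operators need not preserve its finiteness. The following lemma gives two substitutes.

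\begin{lemma}\label{envelope}
Let $r\in\{p,q\}$ and let $r'$ be its conjugate.
\begin{description}
\item[(i)] If $G$ is a bounded operator on $\ell^r$, $U\subset\ell^r$, and $\eta>0$, then
\[
\big[\{G(\bd\bu):\bu\in U,\ \|\bd\|_{r'}\le\eta\}\big]_r\le\eta\,\|G\|\,[U]_r.
\]
\item[(ii)] If $L\colon\R^d\to\ell^r$ is linear, then $[LD_d]_r\le c\sqrt d\,\|L\|$.
\end{description}
\end{lemma}

\begin{proof}
H\"older's inequality gives $|\sum_jG_{ij}\delta_ju_j|^r\le\eta^r\sum_j|G_{ij}|^r\env(U)_j^r$. Summing over $i$ and using $\sum_i|G_{ij}|^r\le\|G\|^r$ proves (i). For (ii), let $L_i$ be the rows of $L$ and let $\boldsymbol\eps$ be a vector of $d$ independent random signs. By Khintchine's inequality, $\sum_i\|L_i\|^r\le c\,\E\|L\boldsymbol\eps\|_r^r\le c\,d^{r/2}\|L\|^r$.
\end{proof}

Applying the lemma once per time step gives a bound that grows exponentially with the number of steps. The next result shows that the growth stops.

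\begin{proposition}\label{uniform}
If $q\le1+\alpha$, then every admissible triple satisfies $[V]_q\le c\sqrt d$.
\end{proposition}

\begin{proof}
We have $|\phi(u)|\le\min(2|u|,\beta|u|^{1+\alpha})\le c|u|^q$. Expanding the linear part of the recursion gives
\begin{equation}\label{duhamel}
\bv_t^{(n)}=\sum_{k=0}^{n-1}(sA)^k(C\bz_{t-k}+\bB)+\sum_{k=1}^{n-1}s^{k-1}A^k\phi(\bv_{t-k}^{(n-k)}).
\end{equation}
Put $E_n=\max_{l\le n}[V_l]_q$. By Lemma \ref{envelope}(ii), the first sum has envelope norm at most $c\sqrt d$. Since $(q-1)p=q$, we can write $\phi(\bv^{(l)}_t)=\bd\bv^{(l)}_t$ with $\|\bd\|_p\le cR^{q-1}$. Lemma \ref{envelope}(i) then yields
\begin{equation}\label{crude}
E_0=0,\qquad E_n\le c\sqrt d+cE_{n-1}.
\end{equation}
In particular, each $E_n$ is finite.

Now fix $m$ and let $n\ge m$. We treat the terms $\phi(\bv_t^{(l)})$ with $l\le m$ as before. For $m<l\le n$, put $\be=\bv_t^{(l)}-\bv_t^{(m)}$. Then $|\phi(\bv_t^{(l)})|\le c|\bv_t^{(m)}|^q+c|\be|^q$, so by \eqref{picard}
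\[
\phi(\bv_t^{(l)})=\bd'\bv_t^{(m)}+\bd''\be,\qquad\|\bd'\|_p\le c,\qquad\|\bd''\|_p\le c\rho^{m(q-1)}.
\]
The vector $\be$ belongs to $V_l-V_m$, whose envelope norm is at most $2E_n$. Applying Lemma \ref{envelope} to \eqref{duhamel}, for each index up to $n$, gives
\[
E_n\le c_1\big(\sqrt d+E_m+\rho^{m(q-1)}E_n\big),
\]
with $c_1$ independent of $m,n,d$. Choose $m$ so that $c_1\rho^{m(q-1)}\le1/2$. For this $m$, \eqref{crude} gives $E_m\le c\sqrt d$. Hence $\sup_nE_n\le c\sqrt d$, and Fatou's lemma completes the proof.
\end{proof}

The factor $\sqrt d$ is needed for $q=2$, as one sees by taking $A=0$ and $C$ proportional to the inclusion of $\R^d$. For larger $q$ a weaker statement will suffice.

\begin{proposition}\label{few}
For every $q$ and every $\eta>0$, at most $c_d$ entries of $\env(V)$ exceed $\eta$. Here the constants also depend on $\eta$.
\end{proposition}

\begin{proof}
Call a subset $U$ of the ball of radius $R$ in $\ell^q$ \emph{thin} if, for each $\eps\in(0,1)$, it lies within distance $\eps$ of a subspace of dimension $k\le c_d$. The constants may depend on $\eps$, but not on $d$ or on the triple.

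By Auerbach's lemma, such a subspace has a basis of unit vectors with coordinate functionals of norm one. Its ball of radius $R+1$ therefore has envelope norm at most $k(R+1)$. It follows that at most $(k(R+1)/\eps)^q\le c_d$ entries of $\env(U)$ exceed $2\eps$. Thus it suffices to show that $V$ is thin.

For $\bu\in U$, the restriction of $\phi(\bu)$ to the other coordinates has norm at most $\beta(2\eps)^\alpha R$. Adding the exceptional coordinate vectors to the subspace shows that $\sigma_1(U)$ is thin whenever $U$ is. So is $A\sigma_1(U)+CD_d+\bB$. By induction each $V_n$ is thin, with constants depending on $n$. Finally, $V$ lies within distance $R\rho^n$ of $V_n$, and $n$ can be chosen in terms of $\eps$.
\end{proof}

\section{Approximation}

The approximant is built in three stages. We {\bf(a)} linearize all but $N$ evaluations of $\sigma_1$, {\bf(b)} recover the inputs of the resulting system from a linear ESN, and {\bf(c)} sample the integral \eqref{barron}. In the last stage we use the importance weights of \cite{GGO}.

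\subsection{Approximation by a system with finitely many nonlinear units}

Given subsets $S=(S_k)_{k\ge1}$ of $\N$, consider the system
\begin{equation}\label{partial}
\bx^S_{-k}=s\bv^S_{-k}+1_{S_k}\phi(\bv^S_{-k}),\qquad\bv^S_{-k}=A\bx^S_{-k-1}+C\bz_{-k}+\bB.
\end{equation}
Each step is a $\rho$-contraction, so there is a unique bounded solution for every bounded input. For $\bz\in\mathcal I_d$, the vectors $\bx^S_{-k}$ and $\bv^S_{-k}$ have norm at most $R$. Put
\[
h^S_\theta(\bz)=\sigma_2(\ba\cdot\bx_{-1}^S(\bz)+\bc\cdot\bz_0+b),\qquad H^S=\int wh_\theta^S\,d\mu.
\]
We omit $S$ when $S_k=\N$ for all $k$, which is the original system. Iterating the contraction gives, for all bounded $\bz,\bz'$,
\begin{equation}\label{lipschitz}
\|h^S_\theta\|_\infty\le c|\theta|,\qquad|h_\theta^S(\bz)-h_\theta^S(\bz')|\le c|\theta|\,\mathsf d(\bz,\bz').
\end{equation}

\begin{proposition}\label{compression}
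Let $H\in\mathcal C$ and $N\in\N$. There are sets $S_k$, empty for $k>c\log(2N)$, such that $\sum_k|S_k|\le N$ and
\[
\|H-H^S\|_\infty\le c_d\,I_\mu\,N^{-\alpha/q}.
\]
If $q\le1+\alpha$, one can take $c_d=c\,d^{\alpha/2}$, and the sets do not depend on $\mu$.
\end{proposition}

\begin{proof}
For $i\in S_k$, let $\delta_{k,i}$ be the difference quotient of $\phi$ between $v_{-k,i}$ and $v^S_{-k,i}$. Set $\delta_{k,i}=0$ if these points coincide or if $i\notin S_k$. Then $|s+\delta_{k,i}|\le1$ and
\begin{equation}\label{error}
\bx_{-k}-\bx^S_{-k}=(s+\bd_k)A(\bx_{-k-1}-\bx^S_{-k-1})+1_{S_k^c}\phi(\bv_{-k}).
\end{equation}
Iteration gives
\begin{equation}\label{adjoint}
\ba\cdot(\bx_{-1}-\bx^S_{-1})=\sum_{k\ge1}\bg_k\cdot1_{S_k^c}\phi(\bv_{-k}),\qquad\bg_1=\ba,\quad\bg_{k+1}=A^*((s+\bd_k)\bg_k),
\end{equation}
where $\|\bg_k\|_p\le\rho^{k-1}\|\ba\|_p$.

We shall distribute the units over time as follows. Given $\Gamma\in(0,1)$, let $\lambda=\Gamma^{q/(2\alpha)}$ and $m_k=\lfloor(1-\lambda)\lambda^{k-1}N/2\rfloor$. With a constant depending on $\Gamma$,
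\begin{equation}\label{allocation}
\sum_km_k\le N/2,\qquad\sum_k\Gamma^k(m_k+1)^{-\alpha/q}\le cN^{-\alpha/q}.
\end{equation}

\emph{The case $q\le1+\alpha$.} Take $\Gamma=\rho$ and let $S_k$ index the $m_k$ largest entries of $\env(V)$. By Proposition \ref{uniform}, all other entries are at most $c\sqrt d\,(m_k+1)^{-1/q}$. Since $|\phi(u)|\le\beta|u|^\alpha|u|$, we get
\[
\|1_{S_k^c}\phi(\bv_{-k})\|_q\le c\,d^{\alpha/2}(m_k+1)^{-\alpha/q}.
\]
Insert this in \eqref{adjoint}, use \eqref{allocation}, and integrate against $|w|\,d\mu$.

\emph{The case $q>1+\alpha$.} Now $q>2$, so $\alpha>1$. We select coordinates using the envelope of the adjoint states $\bg_k$. For $\eta\in(0,1)$ put $S_0=\{i:\env(V)_i>\eta\}$, and suppose that every $S_k$ contains $S_0$. Then \eqref{error} gives $\|\bx_{-k}-\bx^S_{-k}\|_q\le c\eta$ for all $k$. Outside $S_0$, both $|v_{-k,i}|$ and $|v^S_{-k,i}|$ are therefore at most $c\eta$, and (S) gives
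\[
|\delta_{k,i}|\le c\eta^{\alpha-1}\big(|v_{-k,i}|+|v^S_{-k,i}|\big).
\]
Fix $\eps>0$ and $\Gamma$ with $(1+\eps)\rho<\Gamma<1$. Then fix $\eta$ small enough that every $\bd_k$ belongs to
\[
\mathcal D=\{\bd:\ \|s+\bd\|_\infty\le1,\ \|1_{S_0^c}\bd\|_q\le\eps\}.
\]
This choice of $\eta$ does not depend on $d$, so $|S_0|\le c_d$ by Proposition \ref{few}.

Let $\mathcal A_k(\ba)$ be the set of all vectors $\bg_k$ produced by the recursion in \eqref{adjoint} from arbitrary multipliers in $\mathcal D$. This set does not depend on $S_1,S_2,\dots$. We have
\[
\bg_k=(sA^*)^{k-1}\ba+\sum_{l<k}s^{k-l-1}(A^*)^{k-l}(\bd_l\bg_l).
\]
Suppose $\|\ba\|_p=1$. Each coordinate of $\bd_l\bg_l$ in $S_0$ is bounded by $2\rho^{l-1}$, and Lemma \ref{envelope}(i) with $r=p$ applies to the remaining part. Hence $F_k=\rho^{1-k}[\mathcal A_k(\ba)]_p$ satisfies
\[
F_k\le1+\sum_{l<k}(2|S_0|+\eps F_l).
\]
The discrete Gronwall inequality gives $F_k\le(1+2k|S_0|)(1+\eps)^k$. By homogeneity, $[\mathcal A_k(\ba)]_p\le c_d\Gamma^k\|\ba\|_p$ for all $\ba$.

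Each entry of $\env(\mathcal A_k(\ba))$ is a continuous seminorm in $\ba$, so we can define
\[
\bar\bg_k=\int|w|\env(\mathcal A_k(\ba))\,d\mu.
\]
Minkowski's inequality gives $\|\bar\bg_k\|_p\le c_d\Gamma^kI_\mu$. Let $S_k$ consist of $S_0$ and the indices of the $m_k$ largest entries of $\bar\bg_k$. The other entries are at most $(m_k+1)^{-1/p}\|\bar\bg_k\|_p$. Define $r$ by $1/r=1-(1+\alpha)/q=1/p-\alpha/q$. Interpolating between $\ell^p$ and $\ell^\infty$ gives $\|1_{S_k^c}\bar\bg_k\|_r\le(m_k+1)^{-\alpha/q}\|\bar\bg_k\|_p$. By \eqref{adjoint}, H\"older's inequality, and \eqref{allocation},
\[
\|H-H^S\|_\infty\le\beta R^{1+\alpha}\sum_k\|1_{S_k^c}\bar\bg_k\|_r\le c_dI_\mu N^{-\alpha/q}.
\]

Finally, replace $S_k$ by the empty set for $k>T=\lceil c\log(2N)\rceil$. This changes $\bx^S_{-1}$ by at most $2R\rho^T\le cN^{-\alpha/q}$ and leaves at most $T|S_0|+N/2$ units. That number exceeds $N$ only if $N\le c_d$. In this last situation we take all $S_k$ empty and use $\|H-H^S\|_\infty\le2RI_\mu$.
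\end{proof}

\subsection{Recovering the input from an echo state network}

Consider a linear ESN in $\R^N$,
\begin{equation}\label{esn}
\bx_t^{\ESN}=A^{\ESN}\bx_{t-1}^{\ESN}+C^{\ESN}\bz_t+\bB^{\ESN},
\end{equation}
where $A^{\ESN}$ has spectral radius less than one. Reconstruction of inputs from a linear state is used in \cite{GGO} and \cite{Orvieto}. We measure its accuracy as follows.

\begin{definition}
A {\bfi decoder} is a sequence of affine maps $L_k\colon\R^N\to\R^d$, $k\ge1$, of which only finitely many are nonzero. Its {\bfi defect} is
\[
\Delta=\sup_{\bz\in\mathcal I_d}\sum_{k\ge1}\rho^k\|\bz_{-k}-L_k(\bx^{\ESN}_{-1}(\bz))\|.
\]
\end{definition}

Let $K$ consist of the first $N$ columns of $(C^{\ESN}|A^{\ESN}C^{\ESN}|\cdots)$. For $\lambda\in(\rho,1)$, let $\Lambda$ be the diagonal matrix with entries $\lambda^{\lceil i/d\rceil-1}$, $i\le N$. Part (i) below is the decoder implicit in \cite{GGO}. Part (ii) uses only $O(\log N)$ blocks of columns, which turn out to be well conditioned after rescaling.

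\begin{proposition}\label{decoder}
\begin{description}
\item[(i)] If $\|A^{\ESN}\|<1$ and $K$ is invertible, there is a decoder such that, with $T=\lfloor N/d\rfloor$,
\[
\Delta\le\frac{\rho^T}{1-\rho}+\frac{\|C^{\ESN}\|+\|\bB^{\ESN}\|}{(1-\rho/\lambda)(1-\|A^{\ESN}\|)}\,\|\Lambda K^{-1}\|\,\|A^{\ESN}\|^T.
\]
\item[(ii)] Let $N\ge2$, $r\in(0,1/2)$, and $A^{\ESN}=rG$. Suppose that the entries of $G$ and $C^{\ESN}$ are independent centered Gaussians of variance $1/N$. With probability at least $1-c\,d^2\log^5(N)/N$, we have $\|A^{\ESN}\|\le r+1/2$ and there is a decoder with $\Delta\le c/N$. Here $c$ also depends on $r$.
\end{description}
\end{proposition}

\begin{proof}
(i) Let $\tilde\bz$ list the first $N$ scalar entries of $(\bz_{-1},\bz_{-2},\dots)$, and let $\tilde\bB=\sum_{0\le k<N/d}(A^{\ESN})^k\bB^{\ESN}$. Then $\bx_{-1}^{\ESN}=K\tilde\bz+\tilde\bB+\be$, where
\[
\|\be\|\le(\|C^{\ESN}\|+\|\bB^{\ESN}\|)\|A^{\ESN}\|^T/(1-\|A^{\ESN}\|).
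\]
Decode by $\bx\mapsto K^{-1}(\bx-\tilde\bB)$, padded with zeros. The $k$th block of $K^{-1}\be$ has norm at most $\lambda^{1-k}\|\Lambda K^{-1}\|\|\be\|$, and the padding affects only lags $k>T$. Summation gives the claim.

(ii) Put $\bar r=r+1/2\in(2r,1)$. Choose integers $T_0\le T\le c\log N$ with $\rho^{T_0}\le1/N$ and $r^{-T_0}\bar r^T\le1/N$. We may assume $m=dT\le N$, since otherwise the probability bound is void. The standard estimate $\mathbb P(\|G\|>2+t)\le e^{-Nt^2/2}$ shows that $\|A^{\ESN}\|\le\bar r$ outside an event of probability at most $c/N$.

We use a block version of the classical orthogonal reduction of a Gaussian matrix \cite{Trotter}. Let $\bg_1,\dots,\bg_d$ be the columns of $C^{\ESN}$. Recursively, let $\mathbf q_1,\dots,\mathbf q_j$ be the Gram--Schmidt orthonormalization of $\bg_1,\dots,\bg_j$, and put $\bg_{j+d}=G\mathbf q_j$. Given $\bg_1,\dots,\bg_{j+d-1}$, the vector $\mathbf q_j$ is known, and it is orthogonal to all directions in which $G$ has been evaluated. Thus $\bg_1,\dots,\bg_m$ are independent Gaussian vectors with covariance $\mathbb I/N$.

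Write $(\bg_1|\cdots|\bg_m)=QU$, with $Q=(\mathbf q_1|\cdots|\mathbf q_m)$ and $U$ upper triangular. Then $\E U_{ij}^2=1/N$ for $i<j$, and $NU_{jj}^2$ has law $\chi^2_{N-j+1}$. Since $|U_{jj}-1|\le|U_{jj}^2-1|$, summing over the entries gives $\E\|U-\mathbb I\|^2\le4m^2/N$. By Markov's inequality, $\|U-\mathbb I\|\le\eta:=T^{-3/2}/4$ outside an event of probability at most $64d^2T^5/N$.

Let $\iota$ embed $\R^d$ as the first block of $\R^m$, and let $J$ shift forward by one block. We have $C^{\ESN}=QU\iota$, and $GQ=QUJ$ on vectors supported in the first $T-1$ blocks. As $U$ is upper triangular, induction gives $G^kC^{\ESN}=Q(UJ)^kU\iota$ for $k<T$. Consequently
\[
\|G^kC^{\ESN}-QJ^k\iota\|\le(1+\eta)^T-1\le2T\eta.
\]
The matrix $K_T=(C^{\ESN}|GC^{\ESN}|\cdots|G^{T-1}C^{\ESN})$ therefore satisfies $\|K_T-Q\|\le1/2$. It has a left inverse $K_T^+$ of norm at most $2$, and $\|C^{\ESN}\|\le2$.

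Now $\bx^{\ESN}_{-1}(\bz)-\bx^{\ESN}_{-1}(0)=K_T(r^{k-1}\bz_{-k})_{k=1}^T+\be$ with $\|\be\|\le c\bar r^T$. For $k\le T_0$, let $L_k(\bx)$ be $r^{1-k}$ times the $k$th block of $K_T^+(\bx-\bx^{\ESN}_{-1}(0))$. Put $L_k=0$ for $k>T_0$. Then $\Delta\le c(r^{-T_0}\bar r^T+\rho^{T_0})\le c/N$.
\end{proof}

\subsection{Main approximation result}

A {\bfi cascade} with $M$ units, as in \cite{FL}, computes
\[
u_j=\sigma_1\big(l_j(\bx^{\ESN}_{-1},u_1,\dots,u_{j-1})\big),\qquad j=1,\dots,M,
\]
with affine functions $l_j$. Put $\Phi(\bz)=(\bx^{\ESN}_{-1},u_1,\dots,u_M)$. Our approximants are
\begin{equation}\label{network}
\widehat H(\bz)=\sum_{i=1}^NW_i\,\sigma_2\big(\ba^{(i)}\cdot\Phi(\bz)+\bc^{(i)}\cdot\bz_0+b_i\big),\qquad M\le N.
\end{equation}
For $M=0$ these are the ESN-ELM pairs of \cite{GGO}.

We now associate a cascade to $H\in\mathcal C$ and a decoder. Take $S$ from Proposition \ref{compression}, or take all $S_k$ empty if $\sigma_1$ is linear. For $\bz\in\mathcal I_d$, define $\hat\bz_0=\bz_0$ and $\hat\bz_{-k}=L_k(\bx^{\ESN}_{-1}(\bz))$. Then $\mathsf d(\bz,\hat\bz)\le\Delta$.

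Run \eqref{partial} with the input $\hat\bz$. Far enough in the past, the state does not depend on $\bz$. Moving forward from there, introduce one unit $\sigma_1(v^S_{-k,i})$ for each $i\in S_k$. Every other coordinate of $\bx^S_{-k}$ equals $sv^S_{-k,i}$. By induction, each preactivation and each state is an affine function of $\bx^{\ESN}_{-1}$ and the units already introduced. We obtain a cascade with at most $N$ units in $O(\log N)$ layers, a linear map $\Theta\colon\R^{N+M}\to\ell^q$, and $\bx^\circ\in\ell^q$ such that
\begin{equation}\label{affine}
\bx^S_{-1}(\hat\bz)=\Theta\Phi(\bz)+\bx^\circ.
\end{equation}
Define $\psi(w,\ba,\bc,b)=(w,\Theta^*\ba,\bc,b+\ba\cdot\bx^\circ)$ and $\hat\mu=\mu\circ\psi^{-1}$.

\begin{theorem}\label{main}
Assume {\rm(S)}, and let $H\in\mathcal C$ have $J_\mu<\infty$. Consider any ESN \eqref{esn} with a decoder of defect $\Delta$, together with the cascade just constructed. Let $\vartheta_i=(w^{(i)},\ba^{(i)},\bc^{(i)},b_i)$, $i\le N$, be IID with law $\nu$, where $\hat\mu\ll\nu$ and $d\hat\mu/d\nu\le\kappa$. Then there is a readout $\mathbf W$, measurable in $(\vartheta_i)_{i\le N}$, such that
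\begin{equation}\label{bound}
\E\big[\|H-\widehat H\|_\infty^2\big]^{1/2}\le J_\mu\Big(c\,\Delta+c\sqrt{d\kappa/N}+c_d\,N^{-\alpha/q}\Big).
\end{equation}
If $q\le1+\alpha$, one can take $c_d=c\,d^{\alpha/2}$. If $\sigma_1$ is linear, the cascade is empty and the last term is absent.
\end{theorem}

\begin{proof}
If $\kappa>N$, take $\mathbf W=0$ and use $\|H\|_\infty\le cJ_\mu$. Otherwise let $f=d\hat\mu/d\nu$ and $W_i=f(\vartheta_i)w^{(i)}/N$.

The space $\mathcal X$ is Polish, so $\mu$ has a regular conditional distribution given $\psi$. Enlarge the probability space and draw $\theta_i$ from this distribution at $\vartheta_i$, independently for each $i$. Almost surely, $\psi(\theta_i)=\vartheta_i$ whenever $f(\vartheta_i)>0$. For measurable $F\ge0$,
\[
\E[f(\vartheta_i)F(\theta_i)]=\int F\,d\mu,\qquad\E[f(\vartheta_i)^2F(\theta_i)]\le\kappa\int F\,d\mu.
\]
The IID variables $X_i=N|W_i||\theta_i|$ therefore satisfy $\E X_i\le J_\mu$ and $\E X_i^2\le\kappa J_\mu^2$.

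Put $\widetilde H=\sum_iW_ih^S_{\theta_i}$. Then $\E\widetilde H=H^S$, and \eqref{affine} gives $\widehat H(\bz)=\widetilde H(\hat\bz)$. By \eqref{lipschitz},
\[
\E\|\widehat H-\widetilde H\|_\infty^2\le c\Delta^2\,\E\Big(\frac1N\sum_iX_i\Big)^2\le c\Delta^2J_\mu^2(1+\kappa/N)\le c\Delta^2J_\mu^2.
\]

Let $\eps_i$ be independent random signs. Conditionally on the sample, the process $\bz\mapsto\sum_i\eps_iW_ih^S_{\theta_i}(\bz)$ has sub-Gaussian increments for the metric $c\Sigma\,\mathsf d$, where $\Sigma^2=N^{-2}\sum_iX_i^2$. Its second moment at $\bz=0$ is at most $c\Sigma^2$. Symmetrization, Dudley's bound, and \eqref{inputs} give
\[
\E\|\widetilde H-H^S\|_\infty^2\le c\,d\,\E\Sigma^2\le c\,d\kappa J_\mu^2/N.
\]
Proposition \ref{compression} and $I_\mu\le J_\mu$ now yield \eqref{bound}. If $\sigma_1$ is linear, then $H^S=H$.
\end{proof}

\begin{corollary}\label{gaussian}
On the event of Proposition \ref{decoder}(ii), which does not depend on the target, every $H\in\mathcal C$ has an approximant \eqref{network} with
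\[
\|H-\widehat H\|_\infty\le c_d\,I_\mu\,N^{-\min(1/2,\,\alpha/q)}.
\]
For $q=2$ the bound is $c\,I_\mu\sqrt{d/N}$. The constants also depend on $r$.
\end{corollary}

\begin{proof}
We may assume $I_\mu>0$. Reweight $\mu$ by the density $|w||\theta|/I_\mu$ and replace $w$ by $I_\mu\operatorname{sign}(w)/|\theta|$. The new measure $\mu'$ represents the same functional and has $J_{\mu'}=I_\mu$. Apply Theorem \ref{main} to $\mu'$ with $\nu=\hat\mu'$, and select a realization whose error is at most the root mean square error. For $q=2$, use that (S) also holds with exponent $1$ and constant $\max(\beta,2)$.
\end{proof}

\begin{remark}\label{comparison}
{\bf Comparison with \eqref{old}.} Let $\sigma_1$ be the identity and use the decoder of Proposition \ref{decoder}(i). Then $\hat\mu$ is the measure $\mu_{A,B,C}$ of \cite{GGO}, and $J_\mu$ is at most twice their moment $I^{(2)}_{\mu,p}$. Under their hypotheses, Theorem \ref{main} thus gives \eqref{old}, up to rounding $N/d$, with the supremum over $\bz$ inside the expectation. The factor $\|\Lambda K^{-1}\|$ now multiplies only the power of $\|A^{\ESN}\|$.

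This matters because the last column of $K\Lambda^{-1}$ shows that
\[
\|\Lambda K^{-1}\|\ge\|C^{\ESN}\|^{-1}\big(\lambda/\|A^{\ESN}\|\big)^{\lceil N/d\rceil-1}.
\]
For a Gaussian reservoir with $2r<\|A\|$, the right-hand side of \eqref{old} therefore grows exponentially in $N$ with high probability. Corollary \ref{gaussian} gives the rate $N^{-1/2}$ for the same reservoir.
\end{remark}

\begin{remark}
{\bf Sharpness of the Monte Carlo term.} Let $\sigma_2(u)=u_+=\max(u,0)$ and $1\le\kappa\le N$. Take $\theta^*=(\sqrt{2N/\kappa},0,\bc,0)$ with $\|\bc\|=1$. Let $\mu$ give mass $\kappa/(2N)$ to $\theta^*$, let $\nu$ give mass $1/(2N)$ to $\psi(\theta^*)$, and put the remaining masses at zero. Then $J_\mu=2$ and $\hat\mu\le\kappa\nu$. With probability at least $1/2$ all features vanish, and the error is $\sqrt{\kappa/(2N)}$ for every readout. Hence the dependence of the middle term of \eqref{bound} on $\kappa$ and $N$ is optimal.
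\end{remark}

\subsection{Special case: readouts with one hidden layer}

The cascade depends on the target, so one would like to dispense with it. The next result shows that this is impossible at any algebraic rate if the weights are polynomially bounded. It is a depth separation in the spirit of \cite{ES,Daniely}, for a single functional of a scalar input.

\begin{proposition}\label{shallow}
Let $d=1$, $\sigma_1=\tanh$, $\sigma_2(u)=u_+$, and $R=1/(1-\rho)$. There is $H\in\mathcal C$ with the following property. For every $\eps>0$ there is $c_\eps>0$ such that each finite sum $F=\sum_i\varphi_i\circ l_i$, with $\varphi_i\colon\R\to\R$ continuous and $l_i$ affine in $\bz$, satisfies
\[
\|H-F\|_\infty\ge c_\eps(1+Q)^{-\eps},\qquad Q=\sum_i\|\varphi_i\circ l_i\|_\infty.
\]
\end{proposition}

Every ELM on a linear ESN is such a sum, whatever the law of its weights.

\begin{proof}
Consider the system $x_{t,1}=\tanh(z_t)$, $x_{t,k+1}=\tanh(\rho x_{t-1,k})$. Then $x_{-1,k}=f_k(z_{-k})$, where $f_1=\tanh$ and $f_{k+1}=\tanh(\rho f_k)$. By induction, $f_k(0)=0$, and $0<f_k<1$ and $f_k''<0$ on $(0,1]$. Put
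\[
H(\bz)=(z_0-g(\bz))_+,\qquad g(\bz)=\sum_{k\ge1}2^{-k-1}f_k(z_{-k}).
\]
Fix an integer $T>8$ and restrict to inputs with $z_{-k}=0$ for $k>T$. Constants in this proof may depend on $T$.

Take $\chi\in C_c^\infty(0,1)$ with integral one, and $\zeta_0\in C_c^\infty(-1,1)$ with $\zeta_0^{(T-2)}(0)=1$. Then $\zeta=\zeta_0^{(T)}$ satisfies $\int u_+\zeta(u)\,du=1$, and its Fourier transform satisfies $|\hat\zeta(t)|\le c|t|^{T/2}$. For $\omega\ge2$ define
\[
\Psi(\bz)=\omega\,\zeta\big(\omega(z_0-g(\bz))\big)\prod_{k=1}^T\chi(z_{-k}).
\]
This function is supported in $[-1,1]^{T+1}$, with $\int|\Psi|\le c$ and $\int H\Psi=1/\omega$. Its Fourier transform is
\[
\hat\Psi(\bxi)=\hat\zeta(\xi_0/\omega)\prod_{k=1}^T\int\chi(u)\exp\big(-\mathrm i\xi_02^{-k-1}f_k(u)-\mathrm i\xi_ku\big)\,du.
\]
Van der Corput's lemma \cite[Chapter VIII]{Stein} bounds $|\int\chi e^{\mathrm i\varphi}|$ by $c\,t^{-1/2}$ if $|\varphi''|\ge t$ on an interval containing the support of $\chi$. Each integral above is thus at most $c|\xi_0|^{-1/2}$, and $|\hat\Psi|\le c\omega^{-T/2}$.

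The fourth derivatives of $\Psi$ have $L^1$ norm at most $c\omega^4$, so also $|\hat\Psi(\bxi)|\le c(1+\|\bxi\|/\omega)^{-4}$. The geometric mean of the two bounds is
\[
|\hat\Psi(\bxi)|\le c\,\omega^{-T/4}(1+\|\bxi\|/\omega)^{-2}.
\]
For a unit vector $\be$, the image of $\Psi\,d\bz$ under $\bz\mapsto\be\cdot\bz$ has Fourier transform $t\mapsto\hat\Psi(t\be)$. It therefore has a density bounded by $c\omega^{1-T/4}$, supported in the image of the cube. Applying this to each summand of $F$ gives $|\int F\Psi|\le cQ\omega^{1-T/4}$. Hence
\[
\omega^{-1}\le c\|H-F\|_\infty+cQ\omega^{1-T/4}.
\]
Take $\omega$ to be a sufficiently large constant times $(1+Q)^{4/(T-8)}$, so that the last term is at most $1/(2\omega)$. The claim follows on choosing $T$ with $4/(T-8)\le\eps$.
\end{proof}

\section{Learning from a single trajectory}

In this section we assume $q\le1+\alpha$. This includes every $q$ for the identity, $q\le3$ for $\tanh$, and $q\le2$ for all activations satisfying (S). Put $\gamma=\max(1,q/\alpha)$. Then $\gamma\le2$, with equality only for $(q,\alpha)=(2,1)$.

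Let $\mathcal B$ be the set of functionals in $\mathcal C$ that have a representation with $I_\mu\le1$. Let $\mathcal H$ be the set of all functions $h_\theta/|\theta|$. In both sets the admissible triple varies, since it is unknown to the learner.

\begin{proposition}\label{entropy}
For $0<\eps\le1$, we have $\log\mathcal N(\mathcal H,\|\cdot\|_\infty,\eps)\le c_d\,\eps^{-\gamma}\log^3(e/\eps)$.
\end{proposition}

\begin{proof}
We first cover the functionals $\ba\cdot\bx_{-1}$ with $\|\ba\|_p\le1$. Permute the coordinates so that the $j$th largest positive entry of $\env(V)$ has index at most $2j$. By Proposition \ref{uniform}, every system then satisfies $|v_{t,i}|\le r_i:=c\sqrt d\,i^{-1/q}$.

Let $D$ be the diagonal operator with entries $i^{-\alpha/q}$. Define $\tilde\phi(\bv)$ by clipping each $v_i$ to $[-r_i,r_i]$ and then applying $\phi$. The map $\bv\mapsto s\bv+\tilde\phi(\bv)$ is $1$-Lipschitz, and by (S)
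\begin{equation}\label{clipped}
\|\tilde\phi(\bv)-\tilde\phi(\bv')\|_q\le c_d\|D(\bv-\bv')\|_q.
\end{equation}
Moreover, $\bu_t:=\phi(\bv_t)=\tilde\phi(\bv_t)$ satisfies $\|D^{-1}\bu_t\|_q\le c_d$.

Write $\tilde C=(C|\bB)$, $\tilde\bz_t=(\bz_t,1)$, and $\mathbf f_t=\sum_{k\ge0}(sA)^k\tilde C\tilde\bz_{t-k}$. As in \eqref{duhamel},
\begin{equation}\label{expansion}
\bv_t=\mathbf f_t+\sum_{k\ge1}s^{k-1}A^k\bu_{t-k},\qquad\ba\cdot\bx_{-1}=s\,\ba\cdot\mathbf f_{-1}+\sum_{k\ge0}\ba\cdot(sA)^k\bu_{-1-k}.
\end{equation}
With $A_k=\rho^{-k}A^k$, consider for each $k\ge0$ the four objects
\begin{equation}\label{data}
DA_kD,\qquad DA_k\tilde C,\qquad DA_k^*\ba,\qquad\tilde C^*A_k^*\ba,
\end{equation}
whose norms are at most $c$. Take a second system, marked by primes. Let $\eta_k$ be the largest of the four norm differences in \eqref{data}, and put $\eta=\sum_k\rho^k\eta_k$. We claim that
\begin{equation}\label{stability}
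\|\ba\cdot\bx_{-1}-\ba'\cdot\bx'_{-1}\|_\infty\le c_d\,\eta.
\end{equation}

To see this, put $\tilde\bv_t=\mathbf f_t+\sum_{k\ge1}s^{k-1}A^k\bu'_{t-k}$. The first two objects in \eqref{data} give $\|D(\bv'_t-\tilde\bv_t)\|_q\le c_d\eta$. By \eqref{clipped}, the residual $\be_t=\bu'_t-\tilde\phi(\tilde\bv_t)$ has norm at most $c_d\eta$. The bounded sequence $\tilde\bv$ satisfies
\[
\tilde\bv_t=A\big(s\tilde\bv_{t-1}+\tilde\phi(\tilde\bv_{t-1})+\be_{t-1}\big)+\tilde C\tilde\bz_t,
\]
and $\bv$ satisfies the same equation with $\be=0$. Contraction gives $\|\tilde\bv_t-\bv_t\|_q\le c_d\eta$, and therefore $\|\bu_t-\bu'_t\|_q\le c_d\eta$. Now \eqref{stability} follows from \eqref{expansion} and the last two objects in \eqref{data}.

Next, each object in \eqref{data} lies within $c\eps$ of a fixed subspace of dimension at most $c\,d\,\eps^{-q/\alpha}\log(e/\eps)$. The fourth belongs to $\R^{d+1}$. For the second and third, keep the rows with index $i\le\eps^{-q/\alpha}$. For the first, let $\pi_l$ project onto the coordinates $2^l\le i<2^{l+1}$. The operator
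\[
\sum_{l+l'=m}\pi_lDA_kD\pi_{l'}
\]
has norm at most $2^{-m\alpha/q}$, because its blocks have disjoint rows and disjoint columns. It is supported on $(m+1)2^m$ matrix entries. It suffices to keep those $m$ with $2^m\le\eps^{-q/\alpha}$.

A volume estimate now covers each object to accuracy $c\eps$ with log-cardinality at most $c\,d\,\eps^{-q/\alpha}\log^2(e/\eps)$. The indices $k>c\log(e/\eps)$ contribute at most $c\eps$ to $\eta$. By \eqref{stability}, after rescaling $\eps$, the functionals $\ba\cdot\bx_{-1}$ have entropy at most $c_d\eps^{-q/\alpha}\log^3(e/\eps)$.

Finally, an element of $\mathcal H$ has the form $\varphi(\ba\cdot\bx_{-1}+\bc\cdot\bz_0+b)$, with $\|\ba\|_p+\|\bc\|+|b|\le1$ and $\varphi(u)=\sigma_2(tu)/t$ for some $t\ge1$. These functions $\varphi$ are $1$-Lipschitz with $|\varphi(0)|\le1$, so their entropy on $[-R-1,R+1]$ is at most $c/\eps$. The parameters $(\bc,b)$ contribute at most $c\,d\log(e/\eps)$.
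\end{proof}

We use the data model of \cite{GGO,GGOrisk}. The process $(\bZ_t,Y_t)=G(\dots,\bxi_{t-1},\bxi_t)$ is a {\bfi causal Bernoulli shift} with IID innovations $\bxi_t$ and values in $D_d\times[-\widetilde M,\widetilde M]$. It has {\bfi geometric decay}: replacing the innovations at times $\le-\tau$ by an independent copy changes $(\bZ_0,Y_0)$ by at most $C_{\rm dep}\lambda_{\rm dep}^\tau$ in $L^1$, where $\lambda_{\rm dep}\in(0,1)$.

We assume $\E[Y_0|\bZ]=H(\bZ)$ and observe the times $-n<t\le0$. The empirical risk is
\[
\mathcal R_n(F)=\frac1n\sum_{t=-n+1}^0\big(F(\dots,0,0,\bZ_{-n+1},\dots,\bZ_t)-Y_t\big)^2.
\]
Write $P$ for integration against the law of $(\bZ,Y_0)$. Thus $P(F-H)^2$ is the mean square error of $F$ on an independent trajectory.

\begin{theorem}\label{learning}
Suppose that $H$ is bounded and $\mathsf d$-Lipschitz, as every element of $\mathcal C$ is. Let $\mathcal F\subset\mathcal B$ be a deterministic nonempty set, and let $\widehat F$ be a measurable minimizer of $\mathcal R_n$ over $\mathcal F$. For $n\ge2$,
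\[
\E\,P(\widehat F-H)^2\le2\inf_{F\in\mathcal F}P(F-H)^2+c_d\,\epsilon_n,\qquad
\epsilon_n=\begin{cases}n^{-1/2}\exp\big(-c^{-1}\sqrt{\log(n)/d}\big),&\gamma<2,\\ n^{-1/2}\log^3n,&\gamma=2.\end{cases}
\]
The constants also depend on $\widetilde M,C_{\rm dep},\lambda_{\rm dep}$ and on bounds for $\|H\|_\infty$ and the Lipschitz constant of $H$.
\end{theorem}

\begin{proof}
We combine a coupling of the innovations, as in \cite{GGOrisk}, with a negative quadratic offset, as in \cite{LRS}. For $F\in\mathcal B$ put $\ell_F(\bz,y)=(F(\bz)-y)^2-(H(\bz)-y)^2$. These functions are uniformly bounded and uniformly Lipschitz, and $P\ell_F=P(F-H)^2$.

\emph{Reduction to independent samples.} For each observed time $t$, recompute the pair $((\bZ_{t+j})_{j\le0},Y_t)$ after replacing the innovations at times $\le t-\tau$ by a fresh independent copy. Each new pair has law $P$. Pairs whose times are congruent modulo $\tau$ are independent. The expected distance between an old pair and the new one is at most
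\[
c\sum_{k\ge0}\rho^k\lambda_{\rm dep}^{(\tau-k)_+}\le c/n
\]
if $\tau=\lceil c\log n\rceil$ with $c$ large enough. The zero padding in $\mathcal R_n$ also costs at most $c/n$ after averaging over $t$. Hence the empirical measure $P^*$ of the new pairs satisfies
\[
\E\sup_{F\in\mathcal B}|\mathcal R_n(F)-\mathcal R_n(H)-P^*\ell_F|\le c/n.
\]
For any $F_0\in\mathcal F$, minimality of $\widehat F$ gives $\E P^*\ell_{\widehat F}\le P\ell_{F_0}+c/n$. Therefore
\[
\E P\ell_{\widehat F}\le2P\ell_{F_0}+c/n+\E\sup_{F\in\mathcal B}(P\ell_F-2P^*\ell_F).
\]
We may assume $n\ge2\tau$, as otherwise $n\le c$. Then $P^*$ is a convex combination of empirical measures $P_m$ of IID samples, with $n/(2\tau)\le m\le n$. It remains to bound
\[
\mathcal E_m=\E\sup_{F\in\mathcal B}\big(2(P-P_m)\ell_F-P(F-H)^2\big).
\]

Let $\mathfrak R(\mathcal G)$ be the expected supremum, over $g\in\mathcal G$, of the absolute Rademacher average of $g$ on such a sample. Elements of $\mathcal B$ are signed mixtures of $\mathcal H$ of mass at most one, so $\mathfrak R(\mathcal B)\le\mathfrak R(\mathcal H)$.

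\emph{The case $\gamma=2$.} Apply Dudley's bound to a $1/m$-net of $\mathcal H$. Proposition \ref{entropy} gives $\mathfrak R(\mathcal H)\le c_dm^{-1/2}\log^{5/2}(em)$. Symmetrization and contraction then yield $\mathcal E_m\le c_d\epsilon_n$.

\emph{The case $\gamma<2$.} Put $\delta=\exp(-c_0^{-1}\sqrt{\log(n)/d})$. For $c_0$ large enough, there is a Borel partition of $\mathcal I_d$ into at most $n^{1/4}$ cells of diameter at most $c\delta$. Indeed, use \eqref{inputs} at radius $e\delta$ if $e\delta\le1$, and one cell otherwise. Let $\Pi$ replace a function by its $P$-mean on each cell, or by its value at a fixed point if the cell is null.

Write $g=F-H$, $g_1=\Pi g$, $g_2=g-g_1$, and $v=y-H(\bz)$. Then $\|g_2\|_\infty\le c\delta$, $Pg^2\ge Pg_1^2$, and
\begin{equation}\label{split}
\ell_F=(g_1^2-2g_1v)+g_2k,\qquad k=g+g_1-2v.
\end{equation}
The operators $\Pi$ and $\mathbb I-\Pi$ commute with mixtures and have norm at most $2$ for $\|\cdot\|_\infty$. The functions in $(\mathbb I-\Pi)\mathcal H$ are bounded by $c\delta$. Hence Proposition \ref{entropy} and Dudley's bound give, as $F$ ranges over $\mathcal B$,
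\[
\mathfrak R(\{k\})\le c_dm^{-1/2},\qquad\mathfrak R(\{g_2\})\le c_d\,\delta^{(2-\gamma)/4}m^{-1/2}.
\]
We have $4g_2k=\delta[(k+g_2/\delta)^2-(k-g_2/\delta)^2]$, and the functions being squared are bounded by $c$. Symmetrization and contraction yield
\[
\E\sup_F|(P-P_m)(g_2k)|\le c_d\,\delta^{(2-\gamma)/4}m^{-1/2}.
\]

For the first term in \eqref{split}, consider a cell with indicator $\chi_j$ and probability $p_j>0$. On it $g_1$ equals a constant $t_j$ with $|t_j|\le c$. The contribution of this cell to $2(P-P_m)(g_1^2-2g_1v)-Pg_1^2$ is at most
\[
|t_j|U_j-t_j^2p_j\le\frac{U_j^2}{4p_j},\qquad U_j=c|(P-P_m)\chi_j|+4|(P-P_m)(v\chi_j)|.
\]
Independence gives $\E U_j^2\le cp_j/m$. Null cells almost surely contribute nothing. Summing over the cells,
\[
\mathcal E_m\le c\,n^{1/4}/m+c_d\,\delta^{(2-\gamma)/4}m^{-1/2}.
\]
Finally, $m\ge n/(c\log n)$ and $\sqrt{\log n}\le c\sqrt d\,\delta^{-(2-\gamma)/8}$. Hence $\mathcal E_m\le c_d\epsilon_n$.
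\end{proof}

\begin{corollary}\label{estimators}
\begin{description}
\item[(i)] Fix a reservoir of dimension $N\ge n$ in the event of Proposition \ref{decoder}(ii). There is an estimator of the form \eqref{network}, which uses no knowledge of $A,\bB,C,\mu$, such that $\E\,P(\widehat H-H)^2\le c_d\epsilon_n$ for all $H\in\mathcal B$.
\item[(ii)] In Theorem \ref{main}, let $\sigma_1$ be the identity, let $\|A^{\ESN}\|<1$, and let the features be independent of the data. Suppose $\kappa|w^{(1)}|\le R_0$ almost surely. Let $\widehat H$ minimize $\mathcal R_n$ over readouts with $\|\mathbf W\|\le R_0/\sqrt N$. Then
\[
\E\,P(\widehat H-H)^2\le cJ_\mu^2(\Delta^2+d\kappa/N)+c_d\big(1+R_0^2\,\E|\vartheta_1|^2\big)\,n^{-1/2}e^{-c^{-1}\sqrt{\log(n)/d}}.
\]
Here $|\vartheta_1|$ uses Euclidean norms, and the constants also depend on bounds for $(1-\|A^{\ESN}\|)^{-1}$, $\|\bB^{\ESN}\|$, and $\|C^{\ESN}\|$.
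\end{description}
\end{corollary}

\begin{proof}
(i) By \eqref{inputs} and \eqref{lipschitz}, $\mathcal B$ is totally bounded for $\|\cdot\|_\infty$. Apply Theorem \ref{learning} to a finite $1/n$-net in $\mathcal B$. Replace the minimizer by its approximant from Corollary \ref{gaussian}. Since $\alpha/q\ge1/2$, their squared distance is at most $c_d/n$.

(ii) Condition on the features. After enlarging $\rho$ and $R$, the ESN is an admissible linear system on $\ell^2$, for which we may take $\alpha=2$. By the Cauchy--Schwarz inequality, the hypothesis class lies in $I\mathcal B$, where $I^2=R_0^2N^{-1}\sum_i|\vartheta_i|^2$. Divide $Y$, $H$, and the hypotheses by $1+I$, and apply Theorem \ref{learning}. The readout in the proof of Theorem \ref{main} satisfies the norm constraint, so \eqref{bound} controls the infimum. Now average over the features.
\end{proof}

The estimator in (ii) is that of \cite[Theorem 4.2]{GGO}, where the squared estimation term is of order $n^{-1/2}\sqrt{\log n}$. We finish by showing that, for $\gamma<2$, the rate in (i) is optimal up to the constant in the exponential and factors polynomial in $d$. The use of orthogonal cosine ridge functions follows \cite{Barron,KB}.

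\begin{proposition}\label{lower}
Let $s\ne0$ and $\sigma_2(u)=u_+$. For every $n\ge2$ and every estimator $\widehat H$, there are $H\in\mathcal B$ and a data process as above, with $\widetilde M=1$, $\lambda_{\rm dep}=\rho$, and $C_{\rm dep}\le c$, such that
\[
\E\,P(\widehat H-H)^2\ge c_d^{-1}\,n^{-1/2}\exp\big(-c\sqrt{\log(n)/d}\big).
\]
The constants also depend on $s$.
\end{proposition}

\begin{proof}
Suppose first that $\sigma_1(u)=su$. Let the inputs be IID and uniform on $[-d^{-1/2},d^{-1/2}]^d$. Put $Y_t=\operatorname{sign}(H(\dots,\bZ_{t-1},\bZ_t)-U_t)$, with independent $U_t$ uniform on $[-1,1]$. For $H\in\mathcal B$ with $\|H\|_\infty\le1$, the regression function is $H$, and \eqref{lipschitz} gives the stated geometric decay.

Let $T=\lceil\sqrt{\log(n)/d}\rceil$ and $m=\lceil\sqrt n\rceil$. There are $3^{dT^2}\ge m$ functions
\[
\cos\Big(\pi\sqrt d\sum_{k=1}^T\boldsymbol\omega_k\cdot\bz_{-k}\Big),\qquad\boldsymbol\omega_k\in\{1,\dots,3^T\}^d.
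\]
They are orthogonal in $L^2(P)$ and have squared norm $1/2$. Select $e_1,\dots,e_m$ among them.

Let $A$ be $\rho$ times the shift by $d$ places, let $C$ be $(1-\rho)Rd^{-1/2}$ times the inclusion of $\R^d$, and let $\bB=0$. The argument of each cosine is then $\ba\cdot\bx_{-1}$ for some $\ba$ with $\|\ba\|_p\le c_dc^T$. With $L=R\|\ba\|_p$, Taylor's formula
\[
\cos u=\cos L+(u+L)_+\sin L-\int_{-L}^L(u-t)_+\cos t\,dt,\qquad|u|\le L,
\]
represents each $e_j$ on this one system with $I_\mu\le Q$, where $1\le Q\le c_dc^T$.

Put $\eps=1/(8Qm)$. For $\boldsymbol\zeta\in\{-1,1\}^m$, the functional $H_{\boldsymbol\zeta}=\eps\sum_j\zeta_je_j$ belongs to $\mathcal B$ and is bounded by $1/8$. Reveal the entire input sequence to the estimator. The labels are then independent, and changing one sign changes each mean by at most $2\eps$. The relative entropy between the two laws is at most $8n\eps^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

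For uniformly random $\boldsymbol\zeta$, the sign of $P(\widehat He_j)$ therefore differs from $\zeta_j$ with probability at least $3/8$. Bessel's inequality bounds the average risk below by $3m\eps^2/16\ge c^{-1}Q^{-2}n^{-1/2}$, as required.

For general $\sigma_1$, run $M$ identical copies of this system, multiplying $C$ by $M^{-1/q}$ and $\ba$ by $M^{-1/p}$ in each copy. All norms and the linearized functionals are unchanged. By symmetry, every preactivation is at most $RM^{-1/q}$ in absolute value. Thus \eqref{error}, with all $S_k$ empty, shows that the nonlinear functionals converge uniformly to $H_{\boldsymbol\zeta}$ as $M\to\infty$. The laws of the observations converge in total variation. Since the estimator may be clipped to $[-1,1]$, half of the lower bound persists for large $M$.
\end{proof}

\section{Conclusions}

We have extended the main approximation theorem for recurrent Barron functionals from linear to nonlinear contractive state equations, with no assumption on the tails of the state. The bound is uniform in the input and polynomial in its dimension. For Gaussian reservoirs it contains no condition number. The rate $N^{-1/2}$ holds on $\ell^2$ for every activation that is $C^2$ near the origin. For learning from one trajectory we improved the known rate and, for $q\le1+\alpha$ and $\gamma<2$, matched it with a lower bound.

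Some limitations remain. Condition (S) excludes ReLU state equations, and for $q>2$ it excludes activations with $\sigma_1''(0)\ne0$. The constants deteriorate quickly as $\rho$ approaches one. As in \cite{GGO}, sampling the features from a prescribed law requires a bounded density. Finally, the estimator in Corollary \ref{estimators}(i) uses an exhaustive search, and we do not know whether its rate can be attained in polynomial time.

\end{document}
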